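# A short proof of consistency in the monotone single-index mixture cure model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture cure model in which the probability of being susceptible is an unknown monotone function of a linear index, and susceptible subjects follow a Cox model. Musta and Yuen proposed a smoothed isotonic profile likelihood estimator for this model and established its weak consistency. We give a short, self-contained proof of their theorem. It rests on two observations: smoothing a monotone link has a vanishing effect on the normalized log-likelihood, and one inequality forces every parameter sequence with a large enough likelihood to approach the truth. No population version of the profiled link, entropy bound or general M-estimation theorem is needed. The argument yields almost sure convergence and dispenses with four of the ten original assumptions.

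**Keywords and phrases:** survival analysis, mixture cure model, single-index model, isotonic estimation, strong consistency.

## 1. Introduction

In many follow-up studies, part of the population never experiences the event under study. A treatment may eliminate a tumour, for example, or a borrower may repay a loan in full. Mixture cure models describe such data through the incidence, which is the probability of being susceptible, and the latency, which is the distribution of the event time of a susceptible subject.

Early work used parametric forms for both parts [6]. A logistic incidence was combined with a Cox latency in [14, 16], and the large sample theory of that model was developed in [10]. In [1] the logistic link was replaced by an unknown function, and a partly linear version is treated in [9]. Monotone links, studied for ordinary regression in [3], were brought to the single-index cure model by Musta and Yuen [13]. They maximize the likelihood over monotone links, smooth the result with a kernel, and then maximize over the remaining parameters. Their main result, Theorem 4.7, is the weak consistency of this estimator. (All numbering from [13] refers to the arXiv version.)

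Their proof, the only one known to us, follows the estimated link at every value of the other parameters. It constructs a limiting link for each value and proves its uniqueness and continuity. It then establishes uniform convergence before and after smoothing, by means of entropy bounds, and applies a theorem on semiparametric M-estimators [5].

In this paper we show that the limiting links can be avoided altogether. The estimated link is examined at a single parameter value, and only through its likelihood. The one empirical process result that we use is the Glivenko–Cantelli property of intersections of half-spaces. We obtain strong consistency without assumptions (A6), (A8), (A9) and (A10) of [13]. Two points in the formulation of the theorem have to be made precise for it to hold: the overlap condition that identifies the index, and the likelihood of an event at the cure threshold. They are discussed in Remarks 2.2 and 3.1.

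Sections 2 and 3 recall the model and the estimator. Section 4 explains the approach and states the results. All proofs are in the Appendix.

## 2. Model description

Let $T\in(0,\infty]$ be the event time, where $T=\infty$ means cure, and let $C$ be a finite censoring time. They are independent given the covariates $W=(X,Z)\in\mathbb R^d\times\mathbb R^q$. We observe $O=(Y,\Delta,X,Z)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. Put
$$
p_0=\varphi_0(\gamma_0^TX),\qquad r_0=e^{\beta_0^TZ},\qquad S_0(t)=e^{-r_0\Lambda_0(t)} .
$$
Here $\gamma_0$ lies on the unit sphere $\mathcal S_{d-1}$ and $\varphi_0:\mathbb R\to(0,1)$ is non-decreasing. For a cure threshold $\tau<\infty$, the model is
$$
P(T>t\mid W)=\begin{cases}1-p_0+p_0S_0(t),&t<\tau,\\ 1-p_0,&t\ge\tau .\end{cases}\tag{1}
$$
The function $\Lambda_0$ is non-decreasing, finite and continuous on $[0,\tau]$, with $\Lambda_0(0)=0$. In [13] this is ensured by the existence of a baseline hazard and by (A7). In particular, $T$ has an atom at $\tau$, of conditional mass $p_0S_0(\tau)$.

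We use the following identifiability conditions.

**(B1)** (i) $p_0$ is not almost surely constant, and the law of $\gamma_0^TX$ has no atoms.
(ii) If $\gamma\in\mathcal S_{d-1}$ is close enough to $\gamma_0$, and $p_0=\varphi(\gamma^TX)$ a.s. for some non-decreasing $\varphi:\mathbb R\to(0,1)$, then $\gamma=\gamma_0$.

**(B2)** The covariance matrix of $Z$ is nonsingular, and $\Lambda_0(\tau)>0$.

**(B3)** $P(C>\tau\mid W)>0$ almost surely.

Conditions (B1)(i) and (B3), and the first half of (B2), are contained in (A1)–(A3) and (A5) of [13]. The other two requirements hold whenever the model is identifiable in the sense defined and used there. Indeed, if $\Lambda_0(\tau)=0$ then $\beta_0$ does not enter (1), and (B1)(ii) is local identifiability of the index.

In [13], identifiability of the index is deduced from (A1) by reference to [8]. We include a direct proof. As in (A1), write $X=(\xi,J)$, where $\xi$ has a joint density and $J$ is discrete. If there are no discrete components, regard $J$ as having a single value. Under (B1)(i), the index $\gamma_0^TX$ has a conditional density $g_j$ given $J=j$. Say that two values $j,j'$, possibly equal, *overlap* if $g_jg_{j'}\varphi_0'>0$ on a set of positive Lebesgue measure.

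**Proposition 2.1.** *Suppose that (B1)(i) holds, that no nontrivial linear combination of the components of $X$ is a.s. constant, and that any two values of $J$, possibly equal, are joined by a chain of one or more overlaps. Then (B1)(ii) holds.*

**Remark 2.2.** The last two hypotheses spell out (A1)(ii), (iv) and (v), with the understanding that the ranges of the index overlap where the link varies. Some such understanding is unavoidable. Let $\xi$ have support $[0,1]$ and let $J$ be an independent Bernoulli variable. Let $g$ be a smooth link that increases on $[0,1/4]$ and is constant afterwards. For all $c\in(1/4,1)$ the ranges $[0,1]$ and $[c,1+c]$ intersect, yet $g(\xi+cJ)$ does not depend on $c$. No estimator can then recover the index.

## 3. Estimation method

Let $\mathbb P_n$ be the empirical distribution of $n$ independent copies of $O$. We write $\mathbb P_nf$ and $Pf$ for empirical and true means. The operators $P$ and $E$ act on a generic subject, with any data-dependent parameter held fixed.

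Fix $\epsilon\in(0,1/2)$. Let $\mathcal M_\epsilon$ be the set of non-decreasing functions from $\mathbb R$ to $[\epsilon,1-\epsilon]$. Let $\mathcal D$ be the set of finite, non-decreasing, right-continuous functions $\Lambda$ on $[0,\tau]$ with $\Lambda(0)=0$. The jump of $\Lambda$ at $t$ is denoted by $\Lambda\{t\}$. Functions on $[0,\tau]$ are extended as constants on either side, and $\int_0^t$ means $\int_{(0,t]}$.

For $\theta=(\gamma,\beta,\Lambda)\in\mathcal S_{d-1}\times\mathbb R^q\times\mathcal D$ and $\varphi\in\mathcal M_\epsilon$, write $\eta=(\theta,\varphi)$ and
$$
p=\varphi(\gamma^TX),\qquad r=e^{\beta^TZ},\qquad S(t)=e^{-r\Lambda(t)}.
$$
A subscript $0$ always refers to the true parameter. Let $D=\Delta1\{Y<\tau\}$ indicate an *early event*, and let $D'=\Delta-D$ indicate an event at $\tau$. Up to a term free of $\eta$, the normalized log-likelihood is
$$
\ell_n(\eta)=\mathbb P_n\big[D\log(n\Lambda\{Y\})+\log f_\eta\big],\tag{2}
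$$
where $0\log0=0$ and
$$
f_\eta=\begin{cases}
p\,r\,S(Y),&D=1,\\
p\,S(\tau),&D'=1,\\
1-p+pS(Y),&\Delta=0,\ Y<\tau,\\
1-p,&\Delta=0,\ Y\ge\tau .
\end{cases}
$$
The last case is called the *plateau*, and its form is the zero-tail constraint. Almost surely, $\tau$ is the largest observed event time for all large $n$, so it need not be known.

The estimator of [13] is constructed in three steps.

1. For each $\theta$, let $\hat\varphi_{n,\theta}$ maximize $\ell_n(\theta,\cdot)$ over $\mathcal M_\epsilon$. Any maximizer may be taken.

2. For a probability density $k$ on $[-1,1]$ and a bandwidth $h_n>0$, set
$$
\hat\varphi^s_{n,\theta}(t)=\int_{-1}^1k(s)\,\hat\varphi_{n,\theta}(t-h_ns)\,ds .
$$
This function again belongs to $\mathcal M_\epsilon$.

3. Let $\hat\theta_n=(\hat\gamma_n,\hat\beta_n,\hat\Lambda_n)$ maximize $\ell_n(\theta,\hat\varphi^s_{n,\theta})$ over $\Gamma\times\mathcal B\times\mathcal D$. Put $\hat\eta_n=(\hat\theta_n,\hat\varphi^s_{n,\hat\theta_n})$.

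We allow arbitrary sets $\Gamma\subset\mathcal S_{d-1}$ and $\mathcal B\subset\mathbb R^q$ that contain $\gamma_0$ and $\beta_0$. This covers both the compact sets in (A6) of [13] and unrestricted maximization. In step 3 it suffices to come within $o(1)$ of the supremum, so the existence of an exact maximizer plays no role. One may also restrict $\Lambda$ to step functions with jumps at the early event times.

**Remark 3.1.** An event at $\tau$ contributes its probability $pS(\tau)$ to the likelihood. This convention is explicit in [12, Section 4], to which [13] refers for the atom at $\tau$, and the theorem requires it. Otherwise the term $\mathbb P_n[D'\log(r\Lambda\{\tau\})]$ is added to (2). If $\hat\beta_n$ is bounded, this term keeps $\hat\Lambda_n\{\tau\}$ away from zero, which rules out uniform convergence to the continuous function $\Lambda_0$.

### 3.1. Comparison with related arguments in the literature

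Comparing the estimator with a discretized true hazard, and then applying Helly's theorem, is the method of Murphy [11]. It was used for cure models in [10, 12]. That method relies on the score equation for the jumps of $\hat\Lambda_n$. The equation is not available in its usual form here, because the smoothed link depends on $\Lambda$ and does not itself maximize the likelihood.

We obtain an approximate substitute from the value of the likelihood alone. To do so we separate the time of an event from the covariates of the subject who experiences it. This is the idea behind partial likelihood [4], with a population mean in place of the sum over the risk set. A similar normalization appears in [15] for promotion time models.

Three auxiliary ideas are also borrowed. The use of concavity in Proposition 4.2 is in the spirit of [2]. Recovering an index from the order it induces goes back to [7]. Lemma A.1, which we prove directly, is an instance of the preservation principle for Glivenko–Cantelli classes [18].

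## 4. Asymptotic properties

We first describe the approach. The term in (2) that involves the jumps of $\Lambda$ obeys no uniform law of large numbers, so it has to be isolated. For $t\in[0,\tau]$ define
$$
a_\eta(t)=E\big[1\{C\ge t\}\,p\,r\,S(t)\big],
$$
$$
H(t)=P[D1\{Y\le t\}],\qquad H_n(t)=\mathbb P_n[D1\{Y\le t\}].
$$
The function $a_\eta$ is positive and non-increasing. By (1) and conditional independence, every measurable $g\ge0$ satisfies
$$
P[Dg(Y,W)]=\int_0^\tau E\big[1\{C\ge t\}\,g(t,W)\,p_0r_0S_0(t)\big]\,d\Lambda_0(t).\tag{3}
$$
In particular $dH=a_0\,d\Lambda_0$, so $H$ is continuous. Now set
$$
u_\eta=n\,a_\eta(Y)\Lambda\{Y\},\qquad \bar f_\eta=\frac{f_\eta}{a_\eta(Y)^D},\qquad v_\eta=\frac{\bar f_\eta}{\bar f_0},\qquad \ell_0=P\log\bar f_0 .
$$
With this notation,
$$
\ell_n(\eta)=\mathbb P_n[D\log u_\eta]+\mathbb P_n\log\bar f_\eta .\tag{4}
$$
The first term compares the measure $a_\eta\,d\Lambda$ with $dH_n$, and we leave it in empirical form. The second term does obey a uniform law of large numbers. When $\log x\le x-1$ is applied to $u_\eta$ and $v_\eta$, the total mass of $a_\eta\,d\Lambda$ cancels, which gives $\ell_n(\eta)\le\ell_0+o(1)$. Near equality forces both $u_\eta$ and $v_\eta$ to be close to one, and this determines the parameters.

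Besides (B1)–(B3), the following conditions are assumed in all the results below.

**(B4)** The support $\mathcal Z$ of $Z$ is bounded.

**(B5)** $\varphi_0\in\mathcal M_\epsilon$.

**(B6)** $h_n\to0$. If the bandwidth depends on the data or on $\gamma$, this holds almost surely and uniformly in $\gamma$.

Condition (B4) is part of (A4) in [13], while (B5) and (B6) are the choices of truncation level and bandwidth made in Section 4 of that paper. For bounded $X$, (B6) covers the recommended bandwidth, which is $n^{-1/5}$ times the range of the index.

The first proposition contains everything that we need to know about the estimator.

**Proposition 4.1.** *With probability one, $\liminf_n\ell_n(\hat\eta_n)\ge\ell_0$.*

The next two concern arbitrary sequences $\eta_n=(\gamma_n,\beta_n,\Lambda_n,\varphi_n)$ such that
$$
\liminf_{n\to\infty}\ell_n(\eta_n)\ge\ell_0 .\tag{5}
$$

**Proposition 4.2.** *With probability one, $\beta_n$ and $\Lambda_n(\tau)$ are bounded for every sequence that satisfies (5).*

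**Proposition 4.3.** *With probability one, every sequence that satisfies (5) has*
$$
\|a_{\eta_n}\,d\Lambda_n-dH_n\|_{TV}\to0\qquad\text{and}\qquad P|v_{\eta_n}-1|\to0,
$$
*where $\|\cdot\|_{TV}$ is the total variation norm of a signed measure on $[0,\tau]$.*

These lead to a strong form of Theorem 4.7 of [13].

**Theorem 4.4.** *Suppose that (B1)–(B6) hold. Then, almost surely and hence in probability,*
$$
\|\hat\gamma_n-\gamma_0\|_2\to0,\qquad\|\hat\beta_n-\beta_0\|_2\to0,\qquad\sup_{t\in[0,\tau]}|\hat\Lambda_n(t)-\Lambda_0(t)|\to0 .
$$

The same proof gives Corollary 4.8 of [13], without its additional bound on the derivative of $\varphi_0$.

**Corollary 4.5.** *Under (B1)–(B6), almost surely,*
$$
P\big\{\hat\varphi^s_{n,\hat\theta_n}(\hat\gamma_n^TX)-\varphi_0(\gamma_0^TX)\big\}^2\to0
$$
*and, for every $z\in\mathcal Z$,*
$$
\sup_{t\in[0,\tau]}\Big|\exp\big(-\hat\Lambda_n(t)e^{\hat\beta_n^Tz}\big)-\exp\big(-\Lambda_0(t)e^{\beta_0^Tz}\big)\Big|\to0 .
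$$

## Appendix A: Technical lemmas and proofs

We use the following case of the Vapnik–Chervonenkis theorem ([19]; see also [17, Sections 2.4 and 2.6]). For each $m$, almost surely,
$$
\sup_A|\mathbb P_n(A)-P(A)|\to0,\tag{6}
$$
where $A$ ranges over the intersections of at most $m$ open or closed half-spaces of $\mathbb R^{2+d+q}$.

Fix a realization of the data, in the sample space $[0,\infty)\times\{0,1\}\times\mathbb R^d\times\mathcal Z$, for which (6) holds for all $m$, the bandwidth tends to zero, and the early event times are positive and distinct. Since $H$ is continuous, almost every realization has these properties. Everything that follows is deterministic.

Call $g(c^TO)$ a *monotone ridge function* if $c$ is a vector and $g$ is monotone.

**Lemma A.1.** *Let $F$ be continuous on a compact set $K\subset\mathbb R^m$. Then $(\mathbb P_n-P)F(G)\to0$ uniformly over all maps $G$ from the sample space to $K$ whose coordinates are monotone ridge functions.*

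*Proof.* Given $\delta>0$, cover $K$ by disjoint half-open cubes $Q_1,\dots,Q_N$ such that $F$ oscillates by at most $\delta$ on each $Q_l\cap K$. Then
$$
|(\mathbb P_n-P)F(G)|\le2\delta+N\|F\|_\infty\max_l\big|(\mathbb P_n-P)1\{G\in Q_l\}\big| .
$$
The preimage of an interval under a monotone function is an interval. Hence $\{G\in Q_l\}$ is an intersection of at most $2m$ half-spaces, and (6) applies. ∎

Suppose that $\|\beta\|_2\le M$ and $\Lambda(\tau)\le M$. By (B3) and (B4), the functions $r$, $f_\eta$ and $a_\eta$ then lie between two positive constants that do not depend on $\eta$. Moreover, each of
$$
\Delta,\quad1\{Y<\tau\},\quad1\{Y\le t\},\quad p,\quad r,\quad\Lambda(Y),\quad a_\eta(Y)
$$
is a monotone ridge function. Lemma A.1 therefore gives, uniformly over such $\eta$,
$$
(\mathbb P_n-P)\log\bar f_\eta\to0,\qquad\sup_{t\le\tau}\Big|\int_0^t\frac{dH_n-dH}{a_\eta}\Big|\to0 .\tag{7}
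$$

**Proof of Proposition 4.1.** Write $h=h_n$ and $U=\gamma_0^TX$. Let $\varphi$ be any element of $\mathcal M_\epsilon$, and let $\varphi^s$ be its smoothed version. By monotonicity,
$$
|\varphi^s(t)-\varphi(t)|\le\varphi(t+h)-\varphi(t-h)=\int_0^11\{\varphi(t-h)\le y<\varphi(t+h)\}\,dy .
$$
For fixed $y$, any two values of $t$ at which the indicator equals one are less than $2h$ apart. Hence
$$
\mathbb P_n|\varphi^s(U)-\varphi(U)|\le\omega_n:=\sup_t\mathbb P_n(|U-t|\le h).
$$
We have $\omega_n\to0$, by (6) and the uniform continuity of the distribution function of $U$.

Let $\tilde\Lambda_n(t)=\int_0^tdH_n/a_0$ and $\tilde\theta_n=(\gamma_0,\beta_0,\tilde\Lambda_n)$. As a function of $p\in[\epsilon,1-\epsilon]$, $\log f_\eta$ is Lipschitz with constant $1/\epsilon$. Using step 3, the bound above and step 1, in that order, we get
$$
\ell_n(\hat\eta_n)+o(1)\ge\ell_n(\tilde\theta_n,\hat\varphi^s_{n,\tilde\theta_n})\ge\ell_n(\tilde\theta_n,\hat\varphi_{n,\tilde\theta_n})-\frac{\omega_n}\epsilon\ge\ell_n(\tilde\theta_n,\varphi_0)-\frac{\omega_n}\epsilon .
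$$
At each early event, $n\tilde\Lambda_n\{Y\}=1/a_0(Y)$. Also, $\tilde\Lambda_n\to\Lambda_0$ uniformly by (7), and $\log f_\eta$ is Lipschitz in $\Lambda(Y)$ with constant $r$. Therefore
$$
\ell_n(\tilde\theta_n,\varphi_0)=\mathbb P_n\log\bar f_0+o(1)\to\ell_0 .\qquad∎
$$

**Proof of Proposition 4.2.** For large $n$ the sample contains an early event, so $\ell_n(\eta)>-\infty$ implies $\Lambda(\tau)>0$. Put $\alpha=\log\Lambda(\tau)$. Since $\log x\le x$ and the early event times are distinct,
$$
\mathbb P_n\Big[D\log\frac{n\Lambda\{Y\}}{\Lambda(\tau)}\Big]\le\sum_{i=1}^n\frac{D_i\Lambda\{Y_i\}}{\Lambda(\tau)}\le1 .
$$
In addition, $\log f_\eta\le D\beta^TZ-D'r\Lambda(\tau)$. Hence
$$
\ell_n(\eta)\le1+\Psi_n(\alpha,\beta),\qquad\Psi_n(\alpha,\beta)=\mathbb P_n\big[DL-D'e^L\big],\qquad L=\alpha+\beta^TZ .
$$
The function $\Psi_n$ is concave. By Lemma A.1 it converges, uniformly on bounded sets, to the continuous concave function $\Psi=P[DL-D'e^L]$.

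If $(\alpha,\beta)\ne0$, then $L$ is not a.s. zero, by (B2). Both $D$ and $D'$ have positive conditional means given $W$. So either $P(L>0)>0$, in which case $P[D'e^{sL}]$ grows exponentially in $s$, or else $P[DL]<0$. In both cases $\Psi(s\alpha,s\beta)\to-\infty$ as $s\to\infty$.

Take $c<\min\{\Psi(0),\ell_0-1\}$. The closed convex set $\{\Psi\ge c\}$ contains the origin but no ray from it, so it lies inside some open ball centred at the origin. For large $n$ we then have $\Psi_n(0)>c$ and $\Psi_n<c$ on the boundary of that ball. By concavity, $\Psi_n<c$ outside the ball as well. So (5) places $(\log\Lambda_n(\tau),\beta_n)$ in the ball for all large $n$. ∎

**Proof of Proposition 4.3.** We first show that every $\eta$ satisfies
$$
P[v_\eta-1]\le PD-\int_0^\tau a_\eta\,d\Lambda .\tag{8}
$$
By (3) and the definition of $a_\eta$,
$$
P[Dv_\eta]=\int_0^\tau E\big[1\{C\ge t\}\,p\,r\,S(t)\big]\frac{a_0(t)}{a_\eta(t)}\,d\Lambda_0(t)=\int_0^\tau a_0\,d\Lambda_0=PD .
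$$
On $\{D=0\}$ we have $v_\eta=f_\eta/f_0$, and $f_0$ is the conditional probability of the observed outcome given $(C,W)$. So the conditional mean of $(1-D)v_\eta$ is $1-p+pS(C)$ if $C<\tau$, and $pS(\tau)+(1-p)$ if $C\ge\tau$. Hence
$$
P[(1-D)v_\eta]=1-E\big[p\{1-S(C\wedge\tau)\}\big].
$$
Finally, $1-S(t)\ge\int_0^trS\,d\Lambda$. Indeed, the continuous part of $\Lambda$ contributes equally to both sides, while at a jump
$$
S(s-)-S(s)=S(s)\big(e^{r\Lambda\{s\}}-1\big)\ge rS(s)\Lambda\{s\}.
$$
By Fubini's theorem, $E[p\{1-S(C\wedge\tau)\}]\ge\int_0^\tau a_\eta\,d\Lambda$. This proves (8).

Now let $\eta_n$ satisfy (5), and write $a_n,u_n,v_n$ for $a_{\eta_n},u_{\eta_n},v_{\eta_n}$. Let
$$
\sigma_n=\int_0^\tau a_n\,d\Lambda_n-\mathbb P_n[Du_n]\ge0
$$
be the mass that $a_n\,d\Lambda_n$ places outside the early event times. By (8),
$$
\mathbb P_n[D(u_n-1)]+P[v_n-1]\le-\sigma_n+PD-\mathbb P_nD=-\sigma_n+o(1).
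$$
Proposition 4.2 allows us to apply (7) in (4). With $\psi(x)=x-1-\log x\ge0$, we obtain
$$
\begin{aligned}
\ell_n(\eta_n)-\ell_0&=\mathbb P_n[D\log u_n]+P\log v_n+o(1)\\
&\le-\sigma_n-\mathbb P_n[D\psi(u_n)]-P\psi(v_n)+o(1).
\end{aligned}
$$
By (5), the three non-negative quantities $\sigma_n$, $\mathbb P_n[D\psi(u_n)]$ and $P\psi(v_n)$ tend to zero. For each $\delta>0$ there is a constant $K_\delta$ such that $|x-1|\le\delta+K_\delta\psi(x)$ for all $x>0$. Therefore $P|v_n-1|\to0$ and
$$
\|a_n\,d\Lambda_n-dH_n\|_{TV}=\sigma_n+\mathbb P_n\big[D|u_n-1|\big]\to0 .\qquad∎
$$

**Proof of Theorem 4.4.** By Proposition 4.1, the sequence $\eta_n=\hat\eta_n$ satisfies (5). We keep the notation $a_n,v_n$ and put $p_n=\varphi_n(\gamma_n^TX)$. By Proposition 4.2, the $\beta_n$ are bounded, and the monotone functions $a_n$ are uniformly bounded away from zero and infinity. By Helly's theorem and Proposition 4.3, every subsequence has a further subsequence along which
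$$
\gamma_n\to\gamma,\qquad\beta_n\to\beta,\qquad a_n\to a\ \text{ pointwise},\qquad v_n\to1\ \ P\text{-a.s.}
$$
It suffices to prove the assertions along such a subsequence.

*Incidence.* On the plateau, $v_n=(1-p_n)/(1-p_0)$. The plateau has positive conditional probability given $W$, by (B3). Hence
$$
p_n\to p_0\qquad P\text{-a.s.}\tag{9}
$$

*Latency.* Proposition 4.3, (7) and dominated convergence give, uniformly in $t\in[0,\tau]$,
$$
\Lambda_n(t)=\int_0^t\frac{dH_n}{a_n}+o(1)=\int_0^t\frac{dH}{a_n}+o(1)\ \longrightarrow\ \Lambda(t):=\int_0^t\frac{dH}{a}.
$$
The limit $\Lambda$ is continuous because $H$ is. By (3) and (B3), the law of $(Y,W)$ on $\{D=1\}$ has a positive density with respect to the product of $dH$ and the law of $W$. Put $r=e^{\beta^TZ}$. From $v_n\to1$ and (9) it follows that, for almost every $W$,
$$
\frac{re^{-r\Lambda(t)}}{a(t)}=\frac{r_0e^{-r_0\Lambda_0(t)}}{a_0(t)}\qquad\text{for $H$-almost every }t .
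$$
Integrating with respect to $H$ gives $1-e^{-r\Lambda(t)}=1-e^{-r_0\Lambda_0(t)}$ for all $t\in[0,\tau]$, that is, $r\Lambda=r_0\Lambda_0$. Since $\Lambda_0(\tau)>0$, taking $t=\tau$ shows that $(\beta-\beta_0)^TZ$ is a.s. constant. By (B2), $\beta=\beta_0$, and therefore $\Lambda=\Lambda_0$.

*Index.* Regard $p_n$ and $p_0$ as functions of $x$, and let $A$ be the set on which the convergence (9) holds. If $x,x'\in A$ and $p_0(x)<p_0(x')$, then $p_n(x)<p_n(x')$ for large $n$. Since all the links are non-decreasing,
$$
\gamma^Tx\le\gamma^Tx'\qquad\text{and}\qquad\gamma_0^Tx<\gamma_0^Tx' .\tag{10}
$$
Such pairs exist by (B1)(i), so $\gamma\ne-\gamma_0$.

For small $s>0$, let $\bar\gamma=(\gamma_0+s\gamma)/\|\gamma_0+s\gamma\|_2$. By (10), for points of $A$, the inequality $\bar\gamma^Tx'\le\bar\gamma^Tx$ implies $p_0(x')\le p_0(x)$. Define
$$
\varphi(t)=\sup\{p_0(x'):x'\in A,\ \bar\gamma^Tx'\le t\},\qquad\sup\emptyset=\epsilon .
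$$
Then $\varphi\in\mathcal M_\epsilon$ and $\varphi(\bar\gamma^Tx)=p_0(x)$ on $A$. By (B1)(ii), $\bar\gamma=\gamma_0$ once $s$ is small enough. So the unit vector $\gamma$ is a multiple of $\gamma_0$, and since $\gamma\ne-\gamma_0$, it equals $\gamma_0$. ∎

**Proof of Corollary 4.5.** Every subsequence has a further subsequence along which (9) holds, so the first assertion follows by bounded convergence. The second follows from Theorem 4.4 and the inequality $|e^{-x}-e^{-y}|\le|x-y|$ for $x,y\ge0$. ∎

**Proof of Proposition 2.1.** Suppose that $\varphi(\gamma^Tx)=p_0(x)$ on a Borel set $A$ of probability one, with $\varphi$ non-decreasing and $\gamma\in\mathcal S_{d-1}$. Let $b$ and $b_0$ be the coefficients of $\xi$ in $\gamma$ and $\gamma_0$. By (B1)(i), $b_0\ne0$.

By Lebesgue's density theorem, we may remove a null set from $A$ so that each section $\{y:(y,j)\in A\}$ consists of density points of that section. Then, for each $x\in A$, every nonempty open cone contains arbitrarily small vectors $w$ with $x+(w,0)\in A$.

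Let $j$ and $j'$ overlap. Almost every $t$ with $g_j(t)>0$ is the true index of a point of $A$ with discrete part $j$, and likewise for $j'$. So there are $x,x'\in A$, with discrete parts $j$ and $j'$, such that $\gamma_0^Tx=\gamma_0^Tx'$ and $\varphi_0'$ is positive at this value. If $b_0^Tw>0$ and $x'+(w,0)\in A$, then $p_0(x)<p_0(x'+(w,0))$. Consequently
$$
\gamma^Tx<\gamma^Tx'+b^Tw .\tag{11}
$$
Letting $w\to0$, and then exchanging $x$ and $x'$, gives $\gamma^Tx=\gamma^Tx'$. Now (11) shows that the open cone $\{w:b_0^Tw>0>b^Tw\}$ is empty. This means that $b=\kappa b_0$ for some $\kappa\ge0$.

It follows that $(\gamma-\kappa\gamma_0)^TX$ depends only on $J$. It takes the same value at the points $x$ and $x'$ above, and hence at any two overlapping values of $J$. By the chain condition it is a.s. constant. Thus $\gamma=\kappa\gamma_0$, and $\kappa=1$ because both vectors have unit length. ∎
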